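\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\newcommand{\tol}{\mathit{tol}}

\title{A short convergence proof of the Newton-Bisection iteration\\ for discretized Gross-Pitaevskii equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite differences turn the repulsive, non-rotating Gross-Pitaevskii equation into a nonlinear eigenvalue problem whose linear part is a symmetric irreducible $M$-matrix. Huang and Yang compute its positive solution by the Newton-Bisection iteration. We give a short, self-contained proof of their convergence and complexity results under their assumptions: the initial interval lies above the smallest eigenvalue of the matrix and contains the wanted eigenvalue, and the initial point is a large multiple of the positive eigenvector of the matrix. The bisection error is obtained from one algebraic identity. For the inner iteration, we show that a bound on the relative residual is squared at every Newton step, including the first. This yields existence, monotonicity and the convergence rate at once. Our bisection constant is smaller than the one derived in the original proof. The original statement displays a different constant, which we prove valid for initial points of norm at least two and show by an example to be invalid in general.

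\medskip
\noindent\textbf{Keywords} Gross-Pitaevskii equations $\cdot$ Nonlinear eigenvalue $\cdot$ $M$-matrix $\cdot$ Newton method $\cdot$ Bisection method

\noindent\textbf{Mathematics Subject Classification} 65H17 $\cdot$ 49M15 $\cdot$ 65N25
\end{abstract}

\section{Introduction}
Stationary states of a non-rotating Bose-Einstein condensate are modeled by the Gross-Pitaevskii equation (GPE)
\[
-\Delta u+V(x)u+\beta|u|^2u=\lambda u,\qquad \int_{\mathbb{R}^d}|u(x)|^2dx=1,
\]
with a trapping potential $V$ and an interaction strength $\beta$ \cite{bao2013}. We take $\beta>0$, in which case the ground state can be chosen positive. A finite difference scheme gives the nonlinear eigenvalue problem with eigenvector nonlinearity (NEPv)
\begin{equation}\label{equ:NEPv}
Bu+\beta u^{[3]}=\lambda u,\qquad u^Tu=1,
\end{equation}
where $B\in\mathbb{R}^{n\times n}$ is a symmetric irreducible $M$-matrix and $u^{[j]}$ is the entrywise $j$-th power of $u$. The task is to find the eigenpair $(u_*,\lambda_*)$ with $u_*>0$.

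Available methods include normalized gradient flows \cite{bao2004}, regularized Newton methods \cite{wu2017} and splitting methods \cite{li2026}. Another approach begins by dropping the constraint. Choi et al.\ \cite{choi2001,choi2002} studied a class of equations containing
\begin{equation}\label{equ:free}
Bu+\beta u^{[3]}=\lambda u.
\end{equation}
They showed that for $\lambda>\lambda_{\min}(B)$ there is a unique positive solution $u(\lambda)$, that it is continuous and increasing in $\lambda$, and that the Newton iteration decreases to it from a suitable initial point $u_0$. Guo \cite{guo2022} extended the monotone convergence to a modified Newton method.

Huang and Yang \cite{huang2021} restored the constraint by bisecting an interval $[a,b]$ of values of $\lambda$, and called the result the Newton-Bisection iteration (NBI). Their analysis has two main statements. The $k$-th bisection step has error at most $M(b-a)/2^k$ \cite[Theorem 4]{huang2021}, and the inner residuals decrease quadratically after an explicit number $l_0$ of Newton steps \cite[Theorem 5]{huang2021}. The proof imports all the above results of Choi et al., differentiates the curve $u(\lambda)$, and treats the Newton iteration in a slow phase and a fast phase.

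Here we prove both statements, and the results of Choi et al.\ that they need, by applying one elementary $M$-matrix lemma twice. Applied to the difference of two solutions, it gives uniqueness, monotonicity in $\lambda$ and the bisection error. Applied to a Newton step, it shows that the residual $r$ of \eqref{equ:free} satisfies
\[
0<r(x)\le\rho\beta x^{[3]}\quad\Longrightarrow\quad 0<r(y)\le\rho^2\beta y^{[3]},
\]
where $x>0$, $0<\rho<1$ and $y$ is the next iterate. The initial point of \cite{choi2002,huang2021} already satisfies the left-hand side, so a single induction replaces both phases and also constructs $u(\lambda)$. The only outside result we use is the Perron-Frobenius theorem.

Propagating the sign of the residual is classical; see \cite[Section 13.3]{ortega1970}, \cite{choi2002} and \cite[Lemma 3.6]{guo2022}. What we add is the upper bound, which uses the cubic form of the nonlinearity. For $n=1$ it reduces to the known residual estimate for the Newton-Schulz iteration \cite[Chapter 5]{higham2008}, applied to $1/x$.

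One constant in \cite{huang2021} needs care. The proof of Theorem 4 there obtains the first of
\begin{equation}\label{equ:constants}
M=\frac{\|u_0\|}{2\beta\min(u(a)^{[2]})},\qquad
\widetilde M=\frac{\|u_0\|}{2\beta\min(u_*^{[2]})},
\end{equation}
while the statement displays the second. We prove the bound with a constant smaller than $M$. It implies the bound with $\widetilde M$ when $\|u_0\|\ge2$, and without some such restriction that bound is false. The Newton-Noda iteration and the heuristic warm start, also discussed in \cite{huang2021}, are not treated here.

Section \ref{sec:pre} fixes the notation and proves the matrix lemma. Section \ref{sec:newton} deals with the unconstrained problem. Section \ref{sec:NBI} contains the convergence and complexity of NBI. Section \ref{sec:example} gives the example concerning $\widetilde M$, and section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}
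We write $\|\cdot\|$ for the 2-norm and $\|\cdot\|_1$ for the 1-norm. Inequalities between vectors hold in every entry, $u\circ v$ is the entrywise product, and $\min(u)$, $\max(u)$ are the smallest and largest entries of $u$.

Throughout, $\beta>0$, and $B$ is symmetric and irreducible with nonpositive off-diagonal entries. By the Perron-Frobenius theorem \cite{varga2000}, $\mu=\lambda_{\min}(B)$ has an eigenvector $p>0$. The residual of \eqref{equ:free} and its Jacobian are
\[
r(u,\lambda)=Bu+\beta u^{[3]}-\lambda u,\qquad
J(u,\lambda)=B-\lambda I+3\beta\diag(u^{[2]}).
\]
We omit $\lambda$ when it is fixed. Linear systems are assumed to be solved exactly.

The following lemma is a standard property of $M$-matrices. We include its proof.

\begin{lemma}\label{lem:matrix}
Let $A$ be symmetric with nonpositive off-diagonal entries. Suppose $Aw\ge\gamma w$ for some vector $w>0$ and some $\gamma>0$. Then:
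\begin{enumerate}
\item[(1)] $Az\ge0$ implies $z\ge0$, and $Az>0$ implies $z>0$;
\item[(2)] $\lambda_{\min}(A)\ge\gamma$, and hence $\|A^{-1}\|\le1/\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t=z_i/w_i$ be the smallest of the ratios $z_j/w_j$. The vector $z-tw$ is nonnegative and its $i$-th entry is zero, so $(Az)_i\le t(Aw)_i$. Since $(Aw)_i>0$, this gives (1). Applying (1) to $\pm z$ shows that $A$ is invertible. The same argument works for $A-\sigma I$ whenever $\sigma<\gamma$, which gives (2).
\end{proof}

\section{The Newton Iteration for the unconstrained NEPv}\label{sec:newton}
We first compare two solutions of \eqref{equ:free}, by the usual device of factoring the difference of the nonlinear terms.

\begin{lemma}\label{lem:secant}
Let $u,v>0$ satisfy $r(u,\lambda)=0$ and $r(v,\nu)=0$. Then every entry of $u-v$ has the sign of $\lambda-\nu$, and
\begin{equation}\label{equ:secant}
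\|u-v\|\le\frac{|\lambda-\nu|\,\|v\|}{\beta\min(v\circ(u+v))}.
\end{equation}
In particular, \eqref{equ:free} has at most one positive solution for each $\lambda$.
\end{lemma}
\begin{proof}
The matrix $S=B-\lambda I+\beta\diag(u^{[2]}+u\circ v+v^{[2]})$ satisfies
\[
S(u-v)=r(u,\lambda)-r(v,\lambda)=(\lambda-\nu)v,\qquad
Su=\beta\,v\circ(u+v)\circ u.
\]
Apply Lemma \ref{lem:matrix} to $S$ with $w=u$ and $\gamma=\beta\min(v\circ(u+v))$.
\end{proof}

Now fix $\lambda$. The Newton iteration for \eqref{equ:free} is
\begin{equation}\label{equ:iter}
x_0=u_0,\qquad x_{l+1}=x_l-J(x_l)^{-1}r(x_l),\quad l=0,1,\dots.
\end{equation}
The next lemma is the key step.

\begin{lemma}\label{lem:step}
Suppose $x>0$, $0<\rho<1$ and $0<r(x)\le\rho\beta x^{[3]}$. Then $y=x-J(x)^{-1}r(x)$ is well defined, and
\[
0<y<x\le(1+\rho)y,\qquad 0<r(y)\le\rho^2\beta y^{[3]}.
\]
\end{lemma}
\begin{proof}
Since $J(x)x=r(x)+2\beta x^{[3]}$, Lemma \ref{lem:matrix} applies to $J(x)$ with $w=x$ and $\gamma=2\beta\min(x)^2$. Put $d=x-y$. Then $J(x)d=r(x)$ and $J(x)y=2\beta x^{[3]}$, so the hypothesis reads
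\[
0<J(x)d\le\tfrac{\rho}{2}J(x)y.
\]
Hence $0<d\le\frac{\rho}{2}y$, which gives the first assertion. Expanding $(x-d)^{[3]}$ and using $J(x)d=r(x)$, we obtain
\begin{equation}\label{equ:residual}
r(y)=\beta\,d^{[2]}\circ(3y+2d).
\end{equation}
Therefore $0<r(y)\le\frac{\rho^2}{4}(3+\rho)\beta y^{[3]}\le\rho^2\beta y^{[3]}$.
\end{proof}

\begin{theorem}\label{thm:newton}
Let $\lambda>\mu$ and $u_0=\alpha p$, where $\alpha>0$ is so large that
\begin{equation}\label{equ:condition}
\beta\min(u_0^{[2]})>\lambda-\mu.
\end{equation}
Put $\rho=1-(\lambda-\mu)/(\beta\max(u_0^{[2]}))\in(0,1)$. Then \eqref{equ:free} has a unique positive solution $u(\lambda)$. The iterates \eqref{equ:iter} are well defined and strictly decreasing, and for all $l\ge0$,
\begin{equation}\label{equ:rate}
0<x_l-u(\lambda)\le\rho^{2^l}x_l,\qquad 0<r(x_l)\le\rho^{2^l}\beta x_l^{[3]}.
\end{equation}
\end{theorem}
\begin{proof}
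From $r(u_0)=\beta u_0^{[3]}-(\lambda-\mu)u_0$ we get $0<r(u_0)\le\rho\beta u_0^{[3]}$. Write $\rho_l=\rho^{2^l}$. By induction, Lemma \ref{lem:step} gives the second part of \eqref{equ:rate} and $0<x_{l+1}<x_l\le(1+\rho_l)x_{l+1}$. Multiplying the last inequality by $1-\rho_l$ gives
\[
0<(1-\rho_l)x_l\le(1-\rho_{l+1})x_{l+1}<x_{l+1}<x_l.
\]
Thus $x_l$ decreases to a limit $u$ with $0<(1-\rho_l)x_l\le u<x_l$ for all $l$. Since $r(x_l)\to0$, we have $r(u)=0$. Uniqueness is in Lemma \ref{lem:secant}.
\end{proof}

The hypothesis $u_0>u(\lambda)$, imposed together with \eqref{equ:condition} in \cite{huang2021}, is therefore automatic. Estimate \eqref{equ:rate} is all that we need about the inner iteration. To recover \cite[Theorem 5]{huang2021} in its original form, we add the following corollary. Its first inequality is stated there for $l>l_0$, with an unspecified Taylor constant $M_1$.

\begin{corollary}\label{cor:inner}
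Under the assumptions of Theorem \ref{thm:newton}, let $u=u(\lambda)$ and $M_1=6\beta\max(u_0)$. Then
\begin{equation}\label{equ:quadratic}
\|r(x_{l+1})\|\le\frac{M_1}{8\beta^2\min(u)^4}\|r(x_l)\|^2\qquad\text{for all } l\ge0.
\end{equation}
Moreover, $\|r(x_l)\|<\eta$ for all $l\ge l_0=\lceil L\|u_0-u\|_1/\eta\rceil$, where
\[
\eta=4\beta^2\min(u)^4/M_1,\qquad L=\lambda_{\max}(B)+3\beta\max(u_0^{[2]})-\lambda.
\]
\end{corollary}
\begin{proof}
Let $d_l=x_l-x_{l+1}$. By \eqref{equ:residual}, $\|r(x_{l+1})\|\le\frac{M_1}{2}\|d_l\|^2$. By Lemma \ref{lem:matrix}, used as in the proof of Lemma \ref{lem:step}, the eigenvalues of $J(x_l)$ are at least $2\beta\min(u)^2$. Hence $\|d_l\|\le\|r(x_l)\|/(2\beta\min(u)^2)$, and \eqref{equ:quadratic} follows.

For the last assertion we telescope, as in \cite{huang2021}. The eigenvalues of $J(x_l)$ are at most $L$, so
\[
\sum_{l\ge0}\|r(x_l)\|\le L\sum_{l\ge0}\|d_l\|_1=L\|u_0-u\|_1\le l_0\eta.
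\]
One of the first $l_0+1$ terms is thus below $\eta$. The constant in \eqref{equ:quadratic} is $1/(2\eta)$, so all later terms are below $\eta$ too.
\end{proof}

\begin{remark}
The existence and uniqueness of $(u_*,\lambda_*)$ also follow. Choose $\alpha$ with $\beta\min(u_0^{[2]})=2(\lambda-\mu)$. Then $\rho$ does not depend on $\lambda$, and \eqref{equ:rate} with $l=0$ places $\|u(\lambda)\|$ between two fixed positive multiples of $\sqrt{\lambda-\mu}$. By Lemma \ref{lem:secant}, $\|u(\lambda)\|$ is continuous and strictly increasing, so it equals $1$ exactly once. There is no positive solution with $\lambda\le\mu$, because \eqref{equ:free} implies $(\lambda-\mu)p^Tu=\beta p^Tu^{[3]}$.
\end{remark}

\section{The Newton-Bisection Iteration}\label{sec:NBI}
Algorithm \ref{alg:NBI} is the method of \cite{huang2021}.

\begin{algorithm}[H]
\caption{Newton-Bisection iteration (NBI)}\label{alg:NBI}
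\begin{algorithmic}[1]
\State Input $I_1=[a,b]$, $u_0$ and $\tol>0$.
\For{$k=1,2,\dots$}
\State Take the midpoint $\lambda_k$ of $I_k$.
\State Compute $u_k\approx u(\lambda_k)$ by \eqref{equ:iter} with $\lambda=\lambda_k$.
\State Stop if $|\|u_k\|-1|<\tol$.
\State Let $I_{k+1}$ be the left half of $I_k$ if $\|u_k\|>1$, and the right half otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

As in \cite{huang2021}, we assume
\begin{equation}\label{equ:assume}
\mu<a<\lambda_*<b,\qquad u_0=\alpha p,\quad\alpha>0,\qquad\beta\min(u_0^{[2]})>b-\mu.
\end{equation}
Theorem \ref{thm:newton} then applies to every $\lambda\in[a,b]$. Together with Lemma \ref{lem:secant}, it gives $u(a)<u_*<u_0$, and in particular $\|u_0\|>1$. Define
\[
M_*=\frac{1}{\beta\min(u_*\circ(u_*+u(a)))}.
\]

\subsection{Convergence of NBI}
The case $\varepsilon=0$ of the next theorem is \cite[Theorem 4]{huang2021}, with the constants discussed at \eqref{equ:constants}.

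\begin{theorem}\label{thm:bisection}
Assume \eqref{equ:assume}, and suppose the inner iterations deliver $\|u_k-u(\lambda_k)\|\le\varepsilon$, where $0\le\varepsilon<\tol$. Then at every step that NBI performs,
\begin{equation}\label{equ:bisection}
|\lambda_k-\lambda_*|\le\frac{b-a}{2^k},\qquad
\|u_k-u_*\|\le\frac{M_*(b-a)}{2^k}+\varepsilon.
\end{equation}
The constants in \eqref{equ:constants} satisfy $M_*<M$, and $M_*<\widetilde M$ if $\|u_0\|\ge2$.
\end{theorem}
\begin{proof}
If step $k$ does not stop, then $|\|u_k\|-1|>\varepsilon$. So $\|u_k\|-1$ has the sign of $\|u(\lambda_k)\|-1$, which is the sign of $\lambda_k-\lambda_*$ by Lemma \ref{lem:secant}. Hence every $I_k$ contains $\lambda_*$, and the first bound follows. Since $u(\lambda_k)>u(a)$ and $\|u_*\|=1$, inequality \eqref{equ:secant} with $v=u_*$ gives
\[
\|u(\lambda_k)-u_*\|\le M_*|\lambda_k-\lambda_*|,
\]
and the second bound follows. Finally, $u_*\circ(u_*+u(a))$ exceeds both $2u(a)^{[2]}$ and $u_*^{[2]}$. With $\|u_0\|>1$ and $\|u_0\|\ge2$ respectively, this gives the two comparisons.
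\end{proof}

\begin{remark}
The restriction $\|u_0\|\ge2$ matters only when $p$ is fairly flat. Indeed, $\lambda_*=u_*^TBu_*+\beta\|u_*^{[2]}\|^2\ge\mu+\beta/n$, so \eqref{equ:assume} forces $\min(u_0)>1/\sqrt n$. Thus $\|u_0\|\ge2$ holds automatically if $\|p\|\ge2\sqrt n\min(p)$.
\end{remark}

\subsection{Complexity analysis of NBI}
\begin{theorem}\label{thm:complexity}
Assume \eqref{equ:assume} and $0<\tol<1$. Let $\kappa=\beta\max(u_0^{[2]})/(a-\mu)$ and
\[
m=\left\lceil\log_2\left(\kappa\ln\frac{2\|u_0\|}{\tol}\right)\right\rceil,\qquad
K=\max\left\{1,\ \left\lceil\log_2\frac{M_*(b-a)}{\tol}\right\rceil+1\right\}.
\]
If each inner iteration takes $m$ Newton steps, then NBI stops after at most $K$ bisection steps, and so solves at most $Km$ linear systems.
\end{theorem}
\begin{proof}
We have $\kappa>1$ and $m\ge0$. For each $\lambda_k$, the number $\rho$ of Theorem \ref{thm:newton} is below $1-1/\kappa$. By \eqref{equ:rate},
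\[
\|u_k-u(\lambda_k)\|\le\varepsilon:=(1-1/\kappa)^{2^m}\|u_0\|<e^{-2^m/\kappa}\|u_0\|\le\tol/2.
\]
If step $K$ is reached, \eqref{equ:bisection} gives $|\|u_K\|-1|\le\|u_K-u_*\|\le\tol/2+\varepsilon<\tol$, and NBI stops.
\end{proof}

With $T$ flops per Newton step, the leading cost is $KmT$. In place of the term $l_0$ in the count of \cite{huang2021}, which is proportional to $L\|u_0-u\|_1/\eta$, we have $\log_2\kappa$. The number $m$ involves neither $\lambda_{\max}(B)$ nor the unknown solution, and can be computed in advance.

\begin{remark}
The inner count of \cite{huang2021} can be recovered as well. Let $u=u(\lambda)$ and $S=B-\lambda I+\beta\diag(x_l^{[2]}+x_l\circ u+u^{[2]})$. Then $S(x_l-u)=r(x_l)$ and $Su\ge2\beta\min(u)^2u$. By Lemma \ref{lem:matrix} and Corollary \ref{cor:inner}, for $l\ge l_0$,
\[
\|x_l-u\|\le\frac{\|r(x_l)\|}{2\beta\min(u)^2}<c\,2^{-2^{l-l_0}},\qquad c=\frac{\eta}{\beta\min(u)^2}.
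\]
For $\tol\le c$, accuracy $\tol/2$ is therefore reached within $\lceil l_0+\log_2\log_2(2c/\tol)\rceil$ steps.
\end{remark}

\section{An example}\label{sec:example}
We show that $\widetilde M$ cannot replace $M_*$ in \eqref{equ:bisection} under \eqref{equ:assume} alone. Take
\[
B=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad\beta=2,\qquad\mu=1,\qquad p=\begin{bmatrix}1\\1\end{bmatrix}.
\]
Here $u(\lambda)=\sqrt{(\lambda-1)/2}\;p$, so $\lambda_*=2$ and $u_*=p/\sqrt2$. Inequality \eqref{equ:secant} is an equality for this problem.

Let $[a,b]=[1.01,2.01]$ and $u_0=0.75p$. Then $\beta\min(u_0^{[2]})=1.125>b-\mu$, so \eqref{equ:assume} holds, and $u_0>u(b)$. The first midpoint is $\lambda_1=1.51$. With an exact inner solution,
\[
\|u_1-u_*\|=1-\sqrt{0.51}>0.28,\qquad\text{whereas}\qquad
\frac{\widetilde M(b-a)}{2}=\frac{3\sqrt2}{16}<0.27.
\]
The constant in the statement of \cite[Theorem 4]{huang2021} thus appears to be a misprint for the constant $M$ in its proof.

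\section{Conclusion}\label{sec:conclusion}
Under the assumptions \eqref{equ:assume}, the convergence and complexity of NBI reduce to two short applications of Lemma \ref{lem:matrix}. Lemma \ref{lem:secant} controls the bisection without differentiating the solution curve. Lemma \ref{lem:step} controls the Newton iteration from its first step, without assuming that a solution exists. The argument depends on the sign pattern of $B$ and on the cubic nonlinearity, and it does not cover the more general nonlinearities of \cite{choi2002}.

\end{document}
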